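# Quasiconvex set-valued optimization problems as projections of vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a problem with a quasiconvex set-valued objective is the projection of a problem with a quasiconvex vector-valued objective, the same optimal values and some auxiliary variables. Feasible sets are compact and convex. The set-valued objective is upper semicontinuous with compact values in $R^m$, and the vector-valued one is semicontinuous with respect to the ordering cone. With infinitely many auxiliary variables, the answer is always positive if and only if the cone is simplicial. For the nonnegative orthant, fixed $m\ge2$ and the unit ball of $R^n$, reproducing the approximate solution sets of all Tammer scalarizations within Hausdorff distance $\delta$ takes, in the worst case, a number of auxiliary variables of exact order $\delta^{-(n+1)/2}$. A number depending only on $m$ suffices if the tolerance may be enlarged by an arbitrarily small amount. For one bicriteria problem, no finite number reproduces all sets of $\varepsilon e$-weak efficient solutions exactly.

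**Keywords** Vector optimization · Quasiconvex set-valued function · Approximate solution · Scalarization · Auxiliary variables

**Mathematics Subject Classification (2020)** 90C26 · 90C29 · 49J53 · 52A27

## 1 Introduction

Many theorems of vector optimization have been extended to set-valued objectives. Helbig [10] proved a connectedness theorem for the weak efficient solutions of quasiconvex vector-valued problems. Qiu and Yang [15] obtained one for approximate solutions of quasiconvex set-valued problems, by writing the solution set as the union of the approximate solution sets $S_q(\varepsilon)$ of Tammer's scalarizations. It is natural to ask how much larger their class of problems really is. A convex set-valued problem becomes a convex vector-valued one as soon as the outcome is treated as an additional variable. This device fails under quasiconvexity, because the graph is no longer convex.

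Several lines of work come close to this question. Benoist and Popovici [3] characterized quasiconvex set-valued functions by scalar functions. Eichfelder, Quintana and Rocktäschel [8], and later the same authors with Gerlach [7], approximated set optimization problems by multiobjective ones. They work with set relations, enlarge the number of criteria, and pursue a different aim from preserving quasiconvexity. Billera and Bixby [4] and Weber [17,18] asked which outcome sets arise from concave or quasiconcave utilities, which corresponds here to a constant set-valued function. Projections with few auxiliary variables have also been studied extensively for convex sets; see Fawzi et al. [9]. We know of no earlier bound on the number of variables needed to pass from a quasiconvex set-valued problem to a quasiconvex vector-valued one.

We work under the hypotheses of [15, Theorem 5.1], with outcomes in $R^m$. The vector-valued problem must have the same cone and the same optimal values, a compact convex feasible set, and a cone-semicontinuous objective. We first show that an exact reduction is always possible, in infinite dimension, precisely for simplicial cones (Theorem 3.1). Our main result concerns the orthant, $m\ge2$ and the unit ball of $R^n$. For fixed $n$ and $m$, the worst-case number of auxiliary variables needed to recover all the sets $S_q(\varepsilon)$ within distance $\delta$ has exact order $\delta^{-(n+1)/2}$ (Theorems 4.1 and 5.1). Any slack in $\varepsilon$ removes the dependence on $\delta$ (Theorem 4.2). Finally, exact recovery in finite dimension can fail even if only the sets of $\varepsilon e$-weak efficient solutions are required (Theorem 6.1).

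## 2 Preliminaries

Let $A$ be a nonempty compact convex subset of a Hausdorff locally convex space. Let $C\subset R^m$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. We write $y\le b$ if $b-y\in C$, and $y<b$ if $b-y\in\operatorname{int}C$. The cone is *simplicial* if it is generated by a basis. The closed Euclidean unit ball of $R^n$ is denoted by $B$, and the Hausdorff distance by $d_H$.

For a set-valued function $G$ with values in $R^m$, put

$$\operatorname{lev}_G(b)=\{x:\ y\le b\text{ for some }y\in G(x)\}.$$

The function $G$ is *quasiconvex* if all these sets are convex. Vector-valued functions are regarded as functions with singleton values.

**Definition 2.1** A function $F:A\to2^{R^m}$ is *admissible* if it is quasiconvex and upper semicontinuous, with nonempty compact values.

The graph $\Gamma$ of an admissible $F$ is compact. Hence its level sets are compact and $P=F(A)+C$ is closed.

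Following [13,15], a vector-valued function $f$ is *$C$-upper semicontinuous* if, for every $z_0$ and every neighborhood $V$ of $f(z_0)$, we have $f(z)\in V+C$ for $z$ near $z_0$. For $C=R^m_+$ this means that every component is lower semicontinuous. For the same cone, $f$ is quasiconvex if and only if every component is.

**Definition 2.2** A *model* of an admissible $F$ is a pair $(\hat A,f)$ with the following properties:

(i) $\hat A\subset A\times Z$ is compact and convex, where $Z$ is a Hausdorff locally convex space;

(ii) $f:\hat A\to R^m$ is quasiconvex and $C$-upper semicontinuous;

(iii) $f(\hat A)+C=P$.

If $Z=R^k$, the model has $k$ *auxiliary variables*. Let $\pi:\hat A\to A$ be the projection. The model is *exact* if $\pi\operatorname{lev}_f(b)=\operatorname{lev}_F(b)$ for all $b\in P$. When $A\subset R^n$, it is *$\delta$-accurate* if

$$d_H(\pi\operatorname{lev}_f(b),\operatorname{lev}_F(b))\le\delta,\qquad b\in P.$$

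The least number of auxiliary variables of a $\delta$-accurate model is denoted by $k_\delta(F)$.

Tammer's function is $h_e(y,q)=\min\{t:y\le q+te\}$. Let $G$ be either $F$ or $f$. As in [15], $S^G_q(\varepsilon)$ is the set of points having an outcome that minimizes $h_e(\cdot,q)$ over all outcomes of $G$ up to $\varepsilon\ge0$. The set $\mathrm{WAE}_G(\varepsilon)$ of $\varepsilon e$-weak efficient solutions consists of the points having an outcome $y$ such that no outcome of $G$ is $<y-\varepsilon e$. Equivalently,

$$x\in\mathrm{WAE}_G(\varepsilon)\iff y-\varepsilon e\notin\operatorname{int}P\ \text{ for some }y\in G(x).\tag{1}$$

By [15, Theorem 3.1],

$$\mathrm{WAE}_G(\varepsilon)=\bigcup_{q\in R^m}S^G_q(\varepsilon).\tag{2}$$

**Lemma 2.1** *The scalarizations of $F$ and of any model have the same optimal value $r(q)=\min\{t:q+te\in P\}$. A model is $\delta$-accurate if and only if*

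$$d_H(\pi S^f_q(\varepsilon),S^F_q(\varepsilon))\le\delta\qquad\text{for all }q\in R^m,\ \varepsilon\ge0.$$

*In that case $d_H(\pi\mathrm{WAE}_f(\varepsilon),\mathrm{WAE}_F(\varepsilon))\le\delta$ for all $\varepsilon\ge0$. The same statements hold for exact models, with equality of the sets.*

*Proof* Since $h_e(y,q)\le t$ means $y\le q+te$, both optimal values equal $r(q)$, and

$$S^G_q(\varepsilon)=\operatorname{lev}_G\big(q+(r(q)+\varepsilon)e\big).\tag{3}$$

The points $q+(r(q)+\varepsilon)e$ belong to $P$. Every $b\in P$ has this form, with $q=b$ and $\varepsilon=-r(b)$. The assertions now follow from (2) and (3). □

**Remark 2.1** Two cases are immediate.

(i) If $m=1$ and $C=R_+$, then $f(x)=\min F(x)$ is an exact model without auxiliary variables.

(ii) Suppose that $F+C$ has a convex graph, and let $u$ be an upper bound of $F(A)$. Then $f(x,y)=y$ on $\{(x,y):y\in F(x)+C,\ y\le u\}$ is an exact model with $m$ auxiliary variables.

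## 3 Exact models and the ordering cone

**Theorem 3.1** *The following statements are equivalent.*

(a) *$C$ is simplicial.*

(b) *Every admissible $F$ has an exact model.*

(c) *Every constant $F$ whose value consists of two points has a model.*

*Proof* (a)⇒(b). After a linear change of coordinates, $C=R^m_+$. Let $M$ be the weak\* compact convex set of Radon probability measures on $\Gamma$. For $\mu\in M$, let $x_\mu\in A$ be the barycenter of its first marginal. The map $\mu\mapsto x_\mu$ is affine and continuous, and $x_\mu$ lies in every closed convex set carrying that marginal [14, Sect. 1]. Put

$$\hat A=\{(x_\mu,\mu):\mu\in M\},\qquad f_i(x_\mu,\mu)=\max\{y_i:(x,y)\in\operatorname{supp}\mu\}.$$

The inequality $f_i\le t$ is equivalent to $\int\max\{y_i-t,0\}\,d\mu=0$, so it defines a closed convex set. If $f(x_\mu,\mu)\le b$, the first marginal of $\mu$ is carried by $\operatorname{lev}_F(b)$, and hence $x_\mu\in\operatorname{lev}_F(b)$. Dirac measures give the reverse inclusion. Thus $\pi\operatorname{lev}_f(b)=\operatorname{lev}_F(b)$ for every $b\in R^m$.

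(b)⇒(c) is clear.

(c)⇒(a). We show that any two incomparable points $y^1,y^2$ have a supremum. Take a model of $F\equiv\{y^1,y^2\}$. By Definition 2.2(iii), there are $z^1,z^2$ with $f(z^i)=y^i$, and the segment $I=[z^1,z^2]$ is covered by the nonempty sets

$$I_i=\{z\in I:f(z)\ge y^i\},\qquad i=1,2.$$

As $I$ is connected, one of these sets meets the closure of the other. Say $z_\nu\in I_2$ and $z_\nu\to z^*\in I_1$.

By quasiconvexity, $y^2\le f(z_\nu)\le u$ for every common upper bound $u$ of $y^1,y^2$. Such bounds exist because $\operatorname{int}C\neq\emptyset$, and order intervals are compact. So we may assume $f(z_\nu)\to y^*$. Then $y^2\le y^*\le u$ for all such $u$, and $C$-upper semicontinuity gives $y^*\ge f(z^*)\ge y^1$. Hence $y^*=\sup\{y^1,y^2\}$.

Thus $C$ is a lattice cone. By Yudin's theorem, a closed generating lattice cone in a finite-dimensional space is simplicial [1, Chap. 3]. □

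**Remark 3.1** For simplicial cones, every solution set in [15, Theorem 5.1] is therefore a continuous linear image of a solution set of a single-valued problem. The function $f$ is only claimed to be semicontinuous, so this is not a reduction to the continuous setting of [10].

## 4 Construction of finite-dimensional models

From now on $C=R^m_+$ and

$$D=(m+3)3^{m-1}.$$

In this section $F$ is admissible and $A\subset B\subset R^n$. The first lemma lets linear inequalities detect the relation $a\not\le b$.

**Lemma 4.1** *There is a bounded map $w:R^m\to R^D$, with first coordinate identically $1$, having the following property. For every $b\in Q^m$ there are linear forms $\psi_1,\dots,\psi_m$ on $R^D$ and $\gamma>0$ such that*

(i) *$\psi_i(w(a))\le0$ whenever $a_i\le b_i$;*

(ii) *$\sum_i\psi_i(w(a))\ge\gamma$ whenever $a\not\le b$.*

*Proof* Put $\kappa=m/(m+1)$ and $\eta=1-\sqrt\kappa$. Enumerate the rationals as $s_1,s_2,\dots$ without repetition. For $t\in R$ and $\nu\ge1$, let

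$$I(t)=\bigcup_{\mu:\,s_\mu<t}\{2\mu-1,2\mu\},\qquad J(s_\nu)=I(s_\nu)\cup\{2\nu-1\}.$$

For a set $I$ of positive integers, put $u(I)=\sum_{l\in I}\eta^l$ and $v(I)=\sum_{l\in I}\eta^{2l}$. Define

$$U(t,s)=u(I(t))-u(J(s)),\qquad V(t,s)=v(I(t))-v(J(s)),\qquad s\in Q.$$

If $t\le s_\nu$, then $I(t)\subset J(s_\nu)$ and the difference contains $2\nu-1$. If $t>s_\nu$, then $J(s_\nu)\subset I(t)$ and the difference contains $2\nu$. In either case let $l_0\le2\nu$ be the least element of the difference. At $(t,s_\nu)$ we have

$$\eta^{l_0}\le|U|\le\frac{\eta^{l_0}}{1-\eta},\qquad \eta^{2l_0}\le|V|\le U^2.$$

Consequently

$$|U|\ge\eta^{2\nu},\qquad\kappa U^2\le|V|\le U^2,\qquad V>0\iff t>s_\nu.\tag{4}$$

Fix $b\in Q^m$. Write $U_i=U(a_i,b_i)$, $V_i=V(a_i,b_i)$ and

$$W=\prod_jU_j^2,\qquad G_i(a)=(V_i+\kappa U_i^2)\prod_{j\ne i}U_j^2.$$

By (4), $W\ge\gamma$ for some $\gamma>0$ depending only on $b$. Also by (4),

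$$-(1-\kappa)W\le G_i(a)\le0\ \text{ if }a_i\le b_i,\qquad G_i(a)\ge2\kappa W\ \text{ if }a_i>b_i.$$

For $a\not\le b$ it follows that

$$\sum_iG_i(a)\ge\big(2\kappa-(m-1)(1-\kappa)\big)W=W\ge\gamma.$$

Each $G_i$ is a linear combination, with coefficients depending on $b$, of the functions

$$\prod_ju(I(a_j))^{\alpha_j}\quad\text{and}\quad v(I(a_l))\prod_{j\ne l}u(I(a_j))^{\alpha_j},\qquad\alpha_j\in\{0,1,2\},\ 1\le l\le m.$$

There are $3^m+m3^{m-1}=D$ such functions. They are bounded, and they include the constant $1$. Take them as the coordinates of $w$, and choose $\psi_i$ with $\psi_i(w(a))=G_i(a)$. □

**Remark 4.1** The quotient $V/U^2$ approximates the sign of $t-s$. Adding rational approximations of signs and then clearing denominators is an idea of Beigel, Reingold and Spielman [2]. The approximation of a distance by a squared increment recalls Kahane's quasi-helices [11].

The second lemma adapts the method of Dudley [6] and Bronshtein [5], in which a convex body is observed from a net on a surrounding sphere.

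**Lemma 4.2** *For $0<\delta\le1$ there is a family of at most $c_n\delta^{-(n+1)/2}$ closed balls, with $c_n$ depending only on $n$, having the following property. If $K\subset B$ is nonempty, compact and convex, $x\in B$ and $\operatorname{dist}(x,K)\ge\delta$, then some ball of the family contains $x$ and misses $K$.*

*Proof* As centers take a $\sqrt\delta$-net of the sphere of radius $2$, with $O(\delta^{-(n-1)/2})$ points. As radii take the positive multiples of $\delta/6$ not exceeding $4$.

Given $K$ and $x$, choose a unit vector $p$ with $\langle p,x-x'\rangle\ge\delta$ for all $x'\in K$. The point $x+\tau p$ lies on the sphere for some $\tau\ge1$. Let $c=x+\tau p+\xi$ be a center with $|\xi|\le\sqrt\delta$. For $x'\in K$ and $d=x-x'$,

$$|c-x'|^2-|c-x|^2=2\tau\langle p,d\rangle+2\langle\xi,d\rangle+|d|^2\ge2\delta-|\xi|^2\ge\delta.$$

Both distances are at most $3$, so $|c-x'|\ge|c-x|+\delta/6$. The ball with center $c$ and the least available radius not smaller than $|c-x|$ has the required property. □

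Both theorems below use the following construction. Given a bounded map $g:\Gamma\to R^k$, call the points $(x,g(x,y))$, $(x,y)\in\Gamma$, *generators*. Let $\hat A$ be their closed convex hull, and put

$$L_i(t)=\overline{\operatorname{conv}}\{(x,g(x,y)):y_i\le t\},\qquad f_i(z)=\inf\{t:z\in L_i(t)\}.\tag{5}$$

The set $\hat A$ is compact, the functions $f_i$ are bounded, and $\{f_i\le t\}=\bigcap_{s>t}L_i(s)$ is closed and convex. Moreover $f(x,g(x,y))\le y$, so

$$\operatorname{lev}_F(b)\subset\pi\operatorname{lev}_f(b),\qquad b\in R^m.\tag{6}$$

**Lemma 4.3** *Let $H\subset R^n$ be closed. Suppose that $g$ contains the block of coordinates $\mathbf 1_H(x)w(y)$, and let $\omega_H$ denote the first coordinate of this block as a function on $\hat A$. If $f(z)\le b$ and $H\cap\operatorname{lev}_F(b)=\emptyset$, then $\omega_H(z)=0$. In particular, if this block is present for $H=A$, then $(\hat A,f)$ is a model of $F$.*

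*Proof* The compact set $F(A\cap H)$ misses $b-C$. Hence it misses $b'-C$ for some rational $b'>b$. Take $\psi_i$ and $\gamma$ from Lemma 4.1 for $b'$, and let $\Psi_i$ be $\psi_i$ applied to the block.

By Lemma 4.1(i), $\Psi_i\le0$ on $L_i(b_i')$, and this set contains $z$. By Lemma 4.1(ii),

$$\sum_i\Psi_i\ge\gamma\,\omega_H\ge0$$

at every generator; all terms vanish when $x\notin H$. These inequalities extend to $\hat A$, and therefore $\omega_H(z)=0$.

For $H=A$ we have $\omega_H\equiv1$. Thus $f(z)\le b$ implies $\operatorname{lev}_F(b)\ne\emptyset$. Together with (6), this gives $f(\hat A)+C=P$. □

**Theorem 4.1** *Let $A\subset B$, let $F$ be admissible and let $0<\delta\le1$. Then $F$ has a model with at most $D(1+c_n\delta^{-(n+1)/2})$ auxiliary variables such that*

$$\operatorname{lev}_F(b)\subset\pi\operatorname{lev}_f(b)\subset\operatorname{lev}_F(b)+\delta B,\qquad b\in P.$$

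*Proof* Let $g$ consist of the blocks $\mathbf 1_H(x)w(y)$, where $H$ runs over $A$ and the balls of Lemma 4.2. By Lemma 4.3, (5) defines a model, and (6) is the first inclusion.

Let $f(z)\le b$ and $K=\operatorname{lev}_F(b)$. Let $\mathcal H$ be the set of balls of the family that miss $K$. Fix a unit vector $p$ and put $h=\max_{x\in K}\langle p,x\rangle$. If $x\in A$ and $\langle p,x\rangle>h+\delta$, then $x$ belongs to a ball of $\mathcal H$. Since also $\langle p,x\rangle\le h+2$, the affine inequality

$$\langle p,\pi(\cdot)\rangle\le h+\delta+2\sum_{H\in\mathcal H}\omega_H(\cdot)$$

holds at all generators, and hence on $\hat A$. The sum vanishes at $z$ by Lemma 4.3. So $\langle p,\pi z\rangle\le h+\delta$ for every unit vector $p$, which means that $\pi z\in K+\delta B$. □

**Theorem 4.2** *Let $A\subset B$ and let $F$ be admissible. For any $\sigma,\delta>0$, $F$ has a model with $D+m$ auxiliary variables such that, for all $q\in R^m$ and $\varepsilon\ge0$,*

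$$S^F_q(\varepsilon)\subset\pi S^f_q(\varepsilon)\subset S^F_q(\varepsilon+\sigma)+\delta B.$$

*The same inclusions hold with $\mathrm{WAE}$ in place of $S_q$.*

*Proof* Choose $\lambda>0$ with $2\sum_i\exp(-\lambda\sigma e_i)\le\delta$, and take

$$g(x,y)=\big(w(y),\exp(\lambda y_1),\dots,\exp(\lambda y_m)\big).$$

By Lemma 4.3, (5) defines a model. Denote its last $m$ coordinates by $\zeta_1,\dots,\zeta_m$.

Let $f(z)\le b$. Since $\zeta_i\le\exp(\lambda t)$ on $L_i(t)$, we have $\zeta_i(z)\le\exp(\lambda b_i)$. For a unit vector $p$, let $h$ be the maximum of $\langle p,\cdot\rangle$ on $\operatorname{lev}_F(b+\sigma e)$. Then

$$\langle p,\pi(\cdot)\rangle\le h+2\sum_i\exp\big(-\lambda(b_i+\sigma e_i)\big)\zeta_i(\cdot)$$

at every generator. Indeed, either $y\le b+\sigma e$ and $\langle p,x\rangle\le h$, or one term of the sum exceeds $1$. The inequality extends to $\hat A$, and at $z$ it gives $\langle p,\pi z\rangle\le h+\delta$. Hence

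$$\pi\operatorname{lev}_f(b)\subset\operatorname{lev}_F(b+\sigma e)+\delta B.$$

Now apply (6), (3) and (2). □

**Remark 4.2**

(i) Rescaling by rapidly growing functions is familiar from the approximation of quasiconcave functions; compare Kannai [12].

(ii) Suppose that $\operatorname{lev}_F$ is Hausdorff continuous on $P$. It is then uniformly continuous, since truncating the coordinates of $b$ at an upper bound of $F(A)$ does not change the level set. Theorem 4.2 gives $k_\delta(F)\le D+m$ for every $\delta>0$.

(iii) Weber [17,18] realized finitely generated and convexifiable outcome sets by quasiconcave markets. Theorem 4.1 also controls the decisions that produce each outcome. The next section shows that this requirement makes the dimension grow.

## 5 Sharpness of the number of auxiliary variables

The next lemma shows that an uncountable family of suitably placed jumps of the level sets forces their dimension to increase. It plays the role that chains of faces play for lifts of convex sets [9].

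**Lemma 5.1** *Let $f$ be a quasiconvex $R^m$-valued function on a convex subset of $R^d$. Suppose that $p<p'$, that $\operatorname{lev}_f(p)\ne\emptyset$, and that $\dim\operatorname{lev}_f(p)=\dim\operatorname{lev}_f(p')$. Then there is a countable set $T\subset R$ such that*

$$\operatorname{lev}_f(b)\subset\overline{\{z:f(z)<b\}}$$

*whenever $p<b<p'$ and no coordinate of $b$ belongs to $T$.*

*Proof* Put $L=\operatorname{lev}_f(p')$ and let $E$ be its affine hull. By hypothesis, $\operatorname{lev}_f(p)$ has an interior point $z_0$ relative to $E$. Let $T$ consist of the finite numbers among $\inf_{O\cap L}f_i$, where $1\le i\le m$ and $O$ runs over a countable base of $R^d$.

Take $b$ as in the statement and $z\in\operatorname{lev}_f(b)$. The set $M_i=\{z'\in L:f_i(z')<b_i\}$ is convex and contains $\operatorname{lev}_f(p)$. So $z_0$ is interior to $M_i$ relative to $E$.

For every basic open set $O\ni z$ we have $\inf_{O\cap L}f_i\le b_i$. The inequality is strict because $b_i\notin T$. Thus $z\in\overline{M_i}$. By the line segment principle [16, Theorem 6.1], $(1-\lambda)z+\lambda z_0\in M_i$ for all $\lambda\in(0,1]$ and all $i$. Letting $\lambda\downarrow0$ proves the inclusion. □

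**Lemma 5.2** *Let $m\ge2$. Let $x_1,x_2,\dots$ be a finite or infinite sequence in $B$, and put $K_j=\overline{\operatorname{conv}}(\{0\}\cup\{x_i:i>j\})$. Suppose that $\operatorname{dist}(x_j,K_j)\ge4\delta_j>0$ for all $j$. Then there is a continuous admissible $F$ on $B$, with convex values, such that*

$$n+k_\delta(F)\ge\#\{j:\delta_j\ge\delta\}\qquad\text{for all }\delta>0.$$

*Proof* Let $\Delta=\{y\in R^m_+:\sum_iy_i=1\}$, and define

$$\theta(x)=\sup_j\,2^{-j}\min\{1,\operatorname{dist}(x,K_j)/\delta_j\},\qquad F(x)=\theta(x)\Delta.$$

The function $\theta$ is a supremum of quasiconvex functions and a uniform limit of continuous ones. Also $\theta(0)=0$. Hence $P=R^m_+$ and

$$\operatorname{lev}_F(b)=\Big\{x\in B:\theta(x)\le\sum_ib_i\Big\},\qquad b\in P.$$

So $F$ is continuous and admissible. Since $x_j\in K_i$ for $i<j$, we have

$$\theta(x_j)\le2^{-j},\qquad\{x:\theta(x)<2^{-j}\}\subset K_j+\delta_jB.\tag{7}$$

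Consider a $\delta$-accurate model with $k$ auxiliary variables. Put $p^j=\frac{3}{2m}2^{-j}(1,\dots,1)$. The dimensions of the nonempty sets $\operatorname{lev}_f(p^j)$ form a nonincreasing sequence in $\{0,\dots,n+k\}$. It suffices to show that

$$\dim\operatorname{lev}_f(p^{j+1})<\dim\operatorname{lev}_f(p^j)\qquad\text{if }\delta_j\ge\delta.$$

Suppose that the two dimensions are equal, and take $T$ from Lemma 5.1. For small $|s|$, the point

$$b=\frac{2^{-j}}m(1,\dots,1)+s(1,\dots,1,1-m)$$

satisfies $p^{j+1}<b<p^j$ and $\sum_ib_i=2^{-j}$. Since $m\ge2$, each coordinate of $b$ is an injective function of $s$. We can therefore choose $s$ so that no coordinate lies in $T$.

If $f(z)<b$, then (7) and accuracy at the level $f(z)\in P$ give $\operatorname{dist}(\pi z,K_j)\le\delta_j+\delta$. By Lemma 5.1, this bound holds for all $z\in\operatorname{lev}_f(b)$. On the other hand $x_j\in\operatorname{lev}_F(b)$, so $\operatorname{dist}(x_j,\pi\operatorname{lev}_f(b))\le\delta$. It follows that

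$$\operatorname{dist}(x_j,K_j)\le\delta_j+2\delta\le3\delta_j,$$

a contradiction. □

**Theorem 5.1** *Let $n\ge1$, $m\ge2$, $A=B$ and $C=R^m_+$. There are positive constants $c_n,c_n',c_n''$, depending only on $n$, such that the following statements hold.*

(i) *For $0<\delta\le1/8$,*

$$c_n'\,\delta^{-(n+1)/2}-n\ \le\ \sup_{F\text{ admissible}}k_\delta(F)\ \le\ (m+3)3^{m-1}\big(1+c_n\delta^{-(n+1)/2}\big).$$

*The lower bound already holds for continuous $F$ with convex values.*

(ii) *There is a single continuous admissible $F$ with convex values such that*

$$k_\delta(F)\ge c_n''\,\frac{\delta^{-(n+1)/2}}{\log^2(1/\delta)}$$

*for all sufficiently small $\delta$. In particular, $F$ has no exact model with finitely many auxiliary variables.*

*Proof* The upper bound is Theorem 4.1. For the lower bounds we construct sequences for Lemma 5.2.

Let $1/2\le\rho\le1$ and $0<\sigma\le1/8$. A *layer of radius $\rho$ and thickness $4\sigma$* is a maximal $\sqrt{8\sigma}$-separated subset of the sphere of radius $\rho$ about the origin. It is finite and has at least $a_n\sigma^{-(n-1)/2}$ points, where $a_n>0$ depends only on $n$. For distinct points $x,x'$ of the layer,

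$$\langle x/\rho,x-x'\rangle=\frac{|x-x'|^2}{2\rho}\ge4\sigma.$$

The inequality $\langle x/\rho,x-x'\rangle\ge4\sigma$ also holds whenever $|x'|\le\rho-4\sigma$, and in particular for $x'=0$.

Start with radius $1$, and obtain each new radius by subtracting the thickness of the preceding layer. List the points layer by layer. As long as all radii are at least $1/2$, the hypothesis of Lemma 5.2 holds, with $\delta_j$ equal to the parameter $\sigma$ of the layer containing $x_j$.

For (i), take $\sigma=\delta$ throughout. There is room for at least $1/(8\delta)$ layers, which contain at least $(a_n/8)\delta^{-(n+1)/2}$ points.

For (ii), take successively $\lfloor2^s/(16s^2)\rfloor$ layers with $\sigma=2^{-s}$, for $s=11,12,\dots$. Their total thickness is less than $\sum_{s\ge1}1/(4s^2)<1/2$. Given a small $\delta$, choose $s$ with $\delta\le2^{-s}<2\delta$. The layers with this $s$ contain at least a constant multiple of $\delta^{-(n+1)/2}/s^2$ points, and all of them have $\delta_j\ge\delta$. Lemma 5.2 gives the estimate. □

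**Remark 5.1** Theorem 5.1 separates quasiconvex problems from convex ones in two respects.

(1) For $F$ with $F+C$ of convex graph, $m$ auxiliary variables give an exact model. For quasiconvex $F$, no finite number suffices in general, even for $n=1$ and $m=2$.

(2) The lower bounds use neither the compactness of $\hat A$ nor the semicontinuity of $f$.

We have not determined the optimal dependence on $m$.

## 6 Exact recovery of the approximate solution sets

The lower bounds of Theorem 5.1 concern the individual sets $S_q(\varepsilon)$, and we do not claim the same rate for their unions $\mathrm{WAE}(\varepsilon)$. Exact recovery of these unions can nevertheless be impossible in finite dimension.

**Theorem 6.1** *Let $C=R^2_+$ and $e=(1,1)$. There is an admissible $F$ on a compact convex set $A\subset R^3$ such that no model with finitely many auxiliary variables satisfies*

$$\pi\mathrm{WAE}_f(\varepsilon)=\mathrm{WAE}_F(\varepsilon)\qquad\text{for all }\varepsilon\ge0.\tag{8}$$

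*Proof* For $0\le\alpha\le\beta\le1$, let $\Omega[\alpha,\beta]=\operatorname{conv}\{(s,s^2):\alpha\le s\le\beta\}$. This is the set of points $(\xi,\zeta)$ with

$$\alpha\le\xi\le\beta,\qquad0\le\zeta-\xi^2\le(\beta-\xi)(\xi-\alpha).$$

Put $A=[0,1]\times\Omega[0,1]$, write $x=(\tau,\xi,\zeta)$, and let $V(x)=\zeta-\xi^2$. Choose a continuous nondecreasing $\theta:[0,1]\to[0,1]$ with $\theta(0)=0$ such that each $\theta^{-1}(2^{-j})$, $j\ge1$, is an interval $[\tau_j^-,\tau_j^+]$ of positive length. Define

$$F(x)=\{(\beta,-\alpha):0\le\alpha\le\beta\le1,\ (\xi,\zeta)\in\Omega[\alpha,\beta],\ \theta(\tau)\le\beta-\alpha\}.$$

The graph is compact, and $(1,0)\in F(x)$ for all $x$. Given $b$, put $\beta=\min\{b_1,1\}$ and $\alpha=\max\{-b_2,0\}$. Then $\operatorname{lev}_F(b)$ is empty if $\alpha>\beta$, and equals $\{\tau:\theta(\tau)\le\beta-\alpha\}\times\Omega[\alpha,\beta]$ otherwise. Hence $F$ is admissible and

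$$P=\{b:b_1\ge0,\ b_2\ge-1,\ b_1+b_2\ge0\}.$$

By (1), an outcome $y$ certifies $\varepsilon e$-weak efficiency exactly when

$$y_1\le\varepsilon\quad\text{or}\quad y_2\le\varepsilon-1\quad\text{or}\quad y_1+y_2\le2\varepsilon.\tag{9}$$

For $y=(\beta,-\alpha)\in F(x)$, condition (9) is equivalent to $\beta-\alpha\le2\varepsilon$. Therefore

$$V(x)\le\varepsilon^2\ \text{ and }\ \theta(\tau)\le2\varepsilon\qquad\text{for all }x\in\mathrm{WAE}_F(\varepsilon).\tag{10}$$

Assume that a model with finitely many auxiliary variables satisfies (8). By (9), $\mathrm{WAE}_f(\varepsilon)$ is the union of the convex sets $N(t,\varepsilon)$, $0\le t\le1$, where

$$N(0,\varepsilon)=\{f_1\le\varepsilon\},\qquad N(1,\varepsilon)=\{f_2\le\varepsilon-1\},$$

$$N(t,\varepsilon)=\operatorname{lev}_f(t+\varepsilon,\varepsilon-t)\quad\text{for }0<t<1.$$

For $s\in[0,1]$, choose $z_s$ with $f(z_s)\le(s,-s)$. Then $z_s\in N(t,\varepsilon)$ whenever $|s-t|\le\varepsilon$.

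*Step 1: the exact solutions.* By (10), the $(\xi,\zeta)$-projection of the convex set $N(s,0)$ lies on the parabola. It is therefore a single point $(\varphi(s),\varphi(s)^2)$. The map $\varphi:[0,1]\to[0,1]$ is onto, because $(0,\xi,\xi^2)\in\mathrm{WAE}_F(0)$ for all $\xi\in[0,1]$.

The midpoint of $z_s$ and $z_{s'}$ lies in $\mathrm{WAE}_f(|s-s'|/2)$. At its projection, $V=(\varphi(s)-\varphi(s'))^2/4$. Thus $\varphi$ is $1$-Lipschitz by (10). Being onto, it is either $s\mapsto s$ or $s\mapsto1-s$.

*Step 2: the jumps.* Fix $j\ge1$, put $\varepsilon=2^{-j-1}$, and let $\varepsilon<t<1-\varepsilon$. The point

$$x=(\tau_j^+,\varphi(t),\varphi(t)^2+\varepsilon^2)$$

belongs to $\mathrm{WAE}_F(\varepsilon)$, as the interval $[\alpha,\beta]=[\varphi(t)-\varepsilon,\varphi(t)+\varepsilon]$ shows. Hence $x=\pi z$ with $z\in N(t',\varepsilon)$ for some $t'$.

If $s\in[0,1]$ and $|s-t'|\le\varepsilon$, then $(1-\lambda)z+\lambda z_s\in N(t',\varepsilon)$ for $0<\lambda<1$. By (10) and Step 1,

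$$(1-\lambda)\varepsilon^2+\lambda(1-\lambda)(s-t)^2\le\varepsilon^2.$$

Subtracting $(1-\lambda)\varepsilon^2$, dividing by $\lambda$ and letting $\lambda\downarrow0$, we get $|s-t|\le\varepsilon$. Thus

$$[t'-\varepsilon,t'+\varepsilon]\cap[0,1]\subset[t-\varepsilon,t+\varepsilon]\subset(0,1),$$

which forces $t'=t$. So $z\in\operatorname{lev}_f(b)$ for $b=(t+\varepsilon,\varepsilon-t)$.

If $f(z')<b$, then (9) gives $z'\in\mathrm{WAE}_f(\varepsilon')$ for some $\varepsilon'\in[0,\varepsilon)$. By (10), the $\tau$-coordinate of $z'$ is less than $\tau_j^-$. The $\tau$-coordinate of $z$ is $\tau_j^+$. Consequently

$$\operatorname{lev}_f(b)\not\subset\overline{\{z':f(z')<b\}}\qquad\text{for }b=(t+\varepsilon,\varepsilon-t),\ \varepsilon<t<1-\varepsilon.\tag{11}$$

*Step 3: the dimensions.* Put $p^j=(\tfrac12,-\tfrac12)+3\cdot2^{-j-2}e\in P$. For all $t$ near $1/2$, the point $b$ in (11) satisfies $p^{j+1}<b<p^j$. Its coordinates avoid any given countable set for all but countably many such $t$. By Lemma 5.1,

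$$0\le\dim\operatorname{lev}_f(p^{j+1})<\dim\operatorname{lev}_f(p^j)\qquad\text{for every }j\ge1.$$

This is impossible in a finite-dimensional space. □

**Remark 6.1** By Theorem 3.1, this $F$ has an infinite-dimensional model satisfying (8). By Theorem 4.2, applied after rescaling $A$, it also has models with $17$ auxiliary variables that satisfy (8) up to arbitrarily small errors in the tolerance and in the decision. Thus these two errors cannot both be removed from Theorem 4.2.
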